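\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{Zonoid Approximation with Few Segment Lengths\\ and Shallow Neural Networks with Few Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Siegel proved that every zonoid in $\mathbb{R}^3$ is within $O(n^{-5/4})$ of a sum of $n$ segments, and left open whether the segments can have equal length. We determine how many lengths are needed. With $r$ distinct lengths the worst-case error has order exactly $n^{-\frac54(1-5^{-r})}$, uniformly in $n$ and $r$. Thus $\log_5\log n+O(1)$ lengths are necessary and sufficient for the optimal rate. They are already necessary for one explicit smooth body of revolution. We also find the exact rate when the generating density is bounded below, and prove an analogous hierarchy for positive combinations of ReLU$^k$ neurons. If negative outer weights are allowed, a single magnitude suffices.
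\end{abstract}

\section{Introduction}
A finite positive measure $\tau$ on the sphere $S^d\subset\mathbb{R}^{d+1}$ generates a zonoid $Z_\tau$, the convex body with support function $\int|x\cdot y|\,d\tau(y)$. When $\tau=\sum_{i=1}^na_i\delta_{y_i}$, this body is a zonotope, namely the Minkowski sum of the segments $[-a_iy_i,a_iy_i]$. The Hausdorff distance between two zonoids is
\begin{equation}
d_H(Z_\tau,Z_{\tau'})=\sup_{x\in S^d}\left|\int|x\cdot y|\,d(\tau-\tau')(y)\right|.
\end{equation}
We assume $d\geq2$ throughout, and write $\lambda$ for the uniform probability measure.

Our question is how many different lengths the segments must have if a zonotope is to approximate a given zonoid at the best possible rate.

The rate itself is known to be $n^{-\frac12-\frac3{2d}}$. The lower bound is due to Bourgain, Lindenstrauss and Milman \cite{BLM}. Improving on \cite{BL88}, Matou\v{s}ek \cite{Mat96} matched it with segments of equal length for $d\geq4$, and up to a factor $\sqrt{\log n}$ with unrestricted lengths for $d=2,3$. For the Euclidean ball, equal lengths were known to lose at most a logarithmic factor \cite{BL93,Wagner}. Siegel \cite{Siegel} then removed the logarithm for $d=2,3$. His segments have unequal lengths, and after his Theorem 1 he leaves open whether this can be avoided.

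Let $\mathcal{M}_{n,r}$ be the set of sums $\sum_ia_i\delta_{y_i}$ with at most $n$ terms, whose weights $a_i>0$ take at most $r$ distinct values. The values may be chosen freely and the points may repeat. Put
\begin{equation}
e_{n,r}(\tau)=\inf_{\tau'\in\mathcal{M}_{n,r}}d_H(Z_\tau,Z_{\tau'}).
\end{equation}
Our main result gives the order of this quantity in $\mathbb{R}^3$.

\begin{theorem}\label{thm-zonoid}
Let $\tau$ range over probability measures on $S^2$. For all integers $n,r\geq1$,
\begin{equation}\label{eq-main}
\sup_\tau e_{n,r}(\tau)\asymp n^{-\frac54(1-5^{-r})}.
\end{equation}
More generally, for $1\leq\Lambda\leq\infty$,
\begin{equation}\label{eq-main-density}
\sup_{\tau\geq\lambda/\Lambda}e_{n,r}(\tau)\asymp n^{-\frac54}\min\left\{n^{\frac54\cdot5^{-r}},\ \Lambda^{\frac1{5^r-1}}\right\}.
\end{equation}
All implied constants are absolute.
\end{theorem}

The exponents in \eqref{eq-main} are $1,\frac65,\frac{31}{25},\dots$. The first is an elementary granularity effect, which we do not claim as new. The later ones show that no fixed number of lengths reaches even the exponent of \cite{Siegel}, while $\lceil\log_5\log n\rceil$ lengths recover that result in full. By \eqref{eq-main-density}, the obstruction comes entirely from regions of low density. In particular, equal lengths achieve the optimal rate for the sum of a ball and any zonoid.

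Smoothness does not remove the obstruction, and a single body exhibits it for all $n$ and $r$.

\begin{theorem}\label{thm-example}
Let $\tau_*$ be the probability measure on $S^2$ with density proportional to $\exp\big(-(y_1^2+y_2^2)^{-1/2}\big)$. The zonoid $Z_{\tau_*}$ has a $C^\infty$ boundary with positive curvature, and for all $n,r\geq1$,
\begin{equation}
e_{n,r}(\tau_*)\geq c\,n^{-\frac54(1-5^{-r})}\,(1+5^{-r}\log n)^{-5}.
\end{equation}
In particular, if $n\geq 3$ and $e_{n,r}(\tau_*)\leq Kn^{-5/4}$, then $r\geq\log_5\log n-C(K)$.
\end{theorem}

A probability measure generates a zonoid $Z$ inside the unit ball. Our lower bounds therefore also hold when error $\epsilon$ means $Z\subset P\subset(1+\epsilon)Z$.

The second subject of \cite{Siegel} is uniform approximation on the unit ball $B^d$ by networks with activation $\sigma_k(t)=t^k\mathbf{1}_{t\geq0}$. For a measure $\tau$ on $S^{d-1}\times\mathbb{R}$ and integers $0\leq m\leq k$, write
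\begin{equation}
f_\tau(x)=\int\sigma_k(\omega\cdot x+b)\,d\tau(\omega,b),\qquad\gamma_m=\frac12+\frac{2(k-m)+1}{2d}.
\end{equation}
Theorem 2 of \cite{Siegel} replaces any probability measure on $S^{d-1}\times[-1,1]$ by one with $n$ atoms, at a cost of $O(n^{-\gamma_m})$ in $W^m(L_\infty(B^d))$. Restricting the number of distinct outer weights leads to
\begin{equation}
E_{n,r}=\sup_\tau\inf_{\tau'\in\mathcal{M}_{n,r}}\|f_\tau-f_{\tau'}\|_{W^m(L_\infty(B^d))},
\end{equation}
where both measures live on $S^{d-1}\times[-1,1]$ and $\tau$ is a probability measure. Set $\log^{(0)}n=n$ and $\log^{(r)}n=\log(2+\log^{(r-1)}n)$.

\begin{theorem}\label{thm-network}
Let $\gamma=\gamma_m$ and $q=1-1/\gamma$. The following hold for all $n,r\geq1$, with constants depending only on $d$ and $k$.
\begin{enumerate}
\item[(a)] If $d<2(k-m)+1$, then $E_{n,r}\asymp n^{-\gamma(1-q^r)}$.
\item[(b)] If $d>2(k-m)+1$, then $E_{n,r}\asymp n^{-\gamma}$.
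\item[(c)] If $d=2(k-m)+1$, then $cn^{-1}\leq E_{n,r}\leq Cn^{-1}\log^{(r)}n$.
\end{enumerate}
\end{theorem}

The three cases correspond to $\gamma>1$, $\gamma<1$ and $\gamma=1$. For $m=0$ and $k\leq1$, the upper bound in (b) goes back to \cite{Mat95,Mat96}; see also \cite{MSX}. The upper bound in (c) also holds for zonoids in $\mathbb{R}^4$. For those with $\tau\geq\lambda/\Lambda$ we obtain $Cn^{-1}\log(2\Lambda)$ with equal lengths. We do not determine whether the iterated logarithm is needed in this critical case.

The hierarchy in (a) is caused by positivity, as our last result shows.

\begin{theorem}\label{thm-signed}
Let $\nu$ be a signed measure on $S^{d-1}\times[-1,1]$ of total variation at most $1$, so that $f_\nu$ is an arbitrary element of the unit ball of the variation space. For every $n$ there are $(\omega_i,b_i)\in S^{d-1}\times[-1,1]$ such that, for all $0\leq m\leq k$,
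\begin{equation}
\Big\|f_\nu-\frac2n\sum_{i=1}^{2n}(-1)^i\sigma_k(\omega_i\cdot x+b_i)\Big\|_{W^m(L_\infty(B^d))}\leq C(d,k)\,n^{-\gamma_m}.
\end{equation}
\end{theorem}

This strengthens Theorem 3 of \cite{Siegel} to one-bit outer weights. For such weights and $k=1,2$, Klusowski and Barron \cite{KB} obtained the exponent $\frac12+\frac1{d+2}$ under a Fourier moment condition. Deep networks with all parameters quantized are treated in \cite{GL}.

The idea of the lower bounds is as follows. At accuracy $\epsilon$, a region carrying mass $\mu$ forces the use of a weight between roughly $\mu/n$ and $\mu^q\epsilon^{1-q}$. We choose $r+1$ regions, with doubly exponentially decreasing masses, for which these intervals are disjoint. It is known from Chebyshev-type quadrature that light regions obstruct equal weights \cite{DF,GP}, and similar sequences of scales occur in batched bandit problems \cite{PRCS}. For the upper bounds, we round most of the mass to multiples of one weight and recurse on the remainder. The rounding uses partial colorings, as in \cite{Mat96,Siegel}.

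Section \ref{sec-lemmas} contains the discrepancy estimates. The upper bounds are proved in Section \ref{sec-upper}. The lower bounds are proved in Section \ref{sec-lower}, which can be read independently.

\section{Geometric Lemmas}\label{sec-lemmas}
From now on, positive constants $c,C$ depend only on $d$ and $k$ unless stated otherwise, and $|\nu|$ is the total variation norm of a measure. Let $\Theta\subset\mathbb{R}^{d+1}$ be either $S^d$ or $S^{d-1}\times[-1,1]$, and let $\Gamma$ be the boundary of the cube $[-1,1]^{d+1}$. For a signed measure $\nu$ on $\Theta$, a multi-index $|\alpha|\leq k$ and $m\leq k$, define
\begin{equation}
F^\alpha_\nu(x)=\int\theta^\alpha\sigma_{k-|\alpha|}(\theta\cdot x)\,d\nu(\theta),\qquad\|\nu\|_m=\max_{|\alpha|\leq m}\sup_{x\in\Gamma}|F^\alpha_\nu(x)|.
\end{equation}
Since $B^d\times\{1\}\subset\Gamma$, we have $\|f_\nu\|_{W^m(L_\infty(B^d))}\leq C\|\nu\|_m$. For $k=1$, homogeneity and $|t|=\sigma_1(t)+\sigma_1(-t)$ give $d_H(Z_\tau,Z_{\tau'})\leq2\|\tau-\tau'\|_0$. So it is enough to prove upper bounds for $\|\cdot\|_m$.

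We need two known results. For a probability measure $\kappa$ on the closed half-spaces of $\mathbb{R}^{d+1}$, let $d_\kappa(x,x')$ be the probability that a half-space contains exactly one of $x,x'$.

\begin{lemma}[Haussler \cite{Haussler}]\label{lem-net}
For $0<\delta\leq1$, the pseudometric space $(\Gamma,d_\kappa)$ has a $\delta$-net with at most $C\delta^{-d}$ points.
\end{lemma}

Indeed, as $x$ ranges over one facet of $\Gamma$, the sets $\{H:x\in H\}$ have VC-dimension at most $d$ (see \cite[Lemma 3]{MSX}). Haussler's theorem says that a $\delta$-separated family in such a set system has at most $(C/\delta)^d$ members.

\begin{lemma}[Lovett and Meka \cite{LM}]\label{lem-LM}
Let $z\in[0,1]^N$. Let finitely many vectors $v_j\in\mathbb{R}^N$ and thresholds $t_j\geq0$ satisfy $\sum_je^{-t_j^2/16}\leq N/16$. Then some $z'\in[0,1]^N$ has at least $N/2$ coordinates in $\{0,1\}$ and satisfies $|v_j\cdot(z'-z)|\leq t_j\|v_j\|_2$ for all $j$.
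\end{lemma}

In \cite{LM} the coordinates come arbitrarily close to the endpoints, and the form above follows by compactness.

Call $g:\Gamma\to[-1,1]$ \emph{admissible} if there is a $\kappa$ with $|g(x)-g(x')|\leq d_\kappa(x,x')$ for all $x,x'$. The next lemma is the chaining argument of \cite{Mat95}, with room left for linear constraints.

\begin{lemma}\label{lem-chain}
Let $g_i^j$, $1\leq i\leq N$, $1\leq j\leq J$, be admissible. Let $z\in[0,1]^N$, and let $V\subset\mathbb{R}^N$ be a subspace of codimension at most $N/32$. There is $z'\in[0,1]^N\cap(z+V)$, with at least $N/2$ coordinates in $\{0,1\}$, such that
\begin{equation}
\max_j\sup_{x\in\Gamma}\Big|\sum_i(z_i'-z_i)g_i^j(x)\Big|\leq C(d,J)N^{\frac12-\frac1{2d}}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\kappa$ be the average of the $NJ$ associated measures, and put $g^j(x)=(g_i^j(x))_i$. Then $\|g^j(x)-g^j(x')\|_1\leq NJd_\kappa(x,x')$, and the squared $\ell^2$ norm is at most twice this bound. Take $2^{-l}$-nets $\Gamma_l$ from Lemma \ref{lem-net} for $0\leq l\leq L$, where $2^L\geq N$, and let $\pi_l$ be a nearest point map onto $\Gamma_l$.

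The vectors of level $0$ are $g^j(x)$ with $x\in\Gamma_0$. Those of level $l\geq1$ are $g^j(x)-g^j(\pi_{l-1}x)$ with $x\in\Gamma_l$. Level $l$ contains at most $C2^{dl}$ vectors, each of length at most $CN^{1/2}2^{-l/2}$. Define $l_0\in\mathbb{R}$ by $2^{dl_0}=cN$, and give level $l$ the threshold $t_l=4\sqrt{2d(l-l_0)_+}$. If $c$ is small, then
\[
\sum_lC2^{dl}e^{-t_l^2/16}\leq C'2^{dl_0}\leq N/32.
\]
Add a basis of $V^\perp$ with threshold $0$, and apply Lemma \ref{lem-LM}. Each $g^j(x)$ is a sum of one vector from each level and a remainder $g^j(x)-g^j(\pi_Lx)$ of $\ell^1$ norm at most $J$. The error is therefore at most
\[
J+CN^{1/2}\sum_l2^{-l/2}t_l\leq J+CN^{1/2}2^{-l_0/2}\leq CN^{\frac12-\frac1{2d}}.\qedhere
\]
\end{proof}

We draw two consequences. The first is a rounding version of \cite[Proposition 1]{Siegel}. Linear constraints on a Euclidean net take the place of the multiscale Taylor expansions used there. An atom is called \emph{fractional} if its mass is not an integer.

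\begin{lemma}\label{lem-step}
Let $\tau\geq0$ be a finitely supported measure on $\Theta$ with $N\geq2$ fractional atoms. There is a measure $\tau'\geq0$ on the support of $\tau$, with the same mass and at most $N/2$ fractional atoms, such that $\|\tau-\tau'\|_m\leq CN^{1-\gamma_m}$ for all $m\leq k$.
\end{lemma}
\begin{proof}
Let $\theta_i$ be the fractional atoms and $z_i$ the fractional parts of their masses. We put $\tau'=\tau+\nu$, where $\nu=\sum_i(z_i'-z_i)\delta_{\theta_i}$ and $z'\in[0,1]^N$. If $N$ is below a fixed constant, take any $z'$ with the same sum as $z$ and at most one non-integer coordinate.

Otherwise, choose a Euclidean $C_1N^{-1/d}$-net in each facet of $\Gamma$. Require that $\nu(\Theta)=0$, and that $F^\alpha_\nu$ vanish on the nets for all $|\alpha|<k$. For large $C_1$ these are at most $N/32$ linear conditions. The functions $\theta_i^\alpha\sigma_0(\theta_i\cdot x)$ with $|\alpha|=k$ are admissible. Lemma \ref{lem-chain} thus gives $z'$ satisfying the conditions, with $\sup_\Gamma|F^\alpha_\nu|\leq CN^{1-\gamma_k}$ for $|\alpha|=k$.

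For $|\alpha|<k$, the function $F^\alpha_\nu$ is Lipschitz. Its derivative along a segment is, at all but finitely many points, a combination with bounded coefficients of the $F^\beta_\nu$ with $|\beta|=|\alpha|+1$. Integrating from the nearest net point in the same facet gives
\[
\sup_\Gamma|F^\alpha_\nu|\leq CN^{-1/d}\max_{|\beta|=|\alpha|+1}\sup_\Gamma|F^\beta_\nu|.
\]
Since $\gamma_m=\gamma_{m+1}+1/d$, downward induction completes the proof.
\end{proof}

The second consequence rounds all variables, provided that they act locally.

\begin{lemma}\label{lem-local}
Let $\nu_1,\dots,\nu_N$ be signed measures on $\Theta$ with $|\nu_i|\leq1$. Suppose that each is supported in a set of diameter at most $h\leq1$ and annihilates all polynomials of degree at most $k$. For every $z\in[0,1]^N$ there is $z'\in\{0,1\}^N$ such that, for all $m\leq k$,
\begin{equation}
\Big\|\sum_i(z_i'-z_i)\nu_i\Big\|_m\leq Ch^{k-m}N^{\frac12-\frac1{2d}}.
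\end{equation}
\end{lemma}
\begin{proof}
Fix $\theta_i$ in the support of $\nu_i$, and put $h'=h\sqrt{d+1}$. If $x\in\Gamma$ and $|\theta_i\cdot x|>h'$, then $\theta\cdot x$ has constant sign on that support, so $F^\alpha_{\nu_i}(x)=0$. Hence
\[
F^\alpha_{\nu_i}(x)=\mathbf{1}_{[-h',h']}(\theta_i\cdot x)\int\theta^\alpha S(\theta\cdot x)\,d\nu_i(\theta),\qquad S=\min\{\sigma_{k-|\alpha|},(2h')^{k-|\alpha|}\}.
\]
The first factor is the indicator of an intersection of two half-spaces. The function $S(\theta\cdot x)=\int\mathbf{1}_{\theta\cdot x\geq s}\,dS(s)$ is a mixture of half-space indicators of total mass $(2h')^{k-|\alpha|}$. It follows that $F^\alpha_{\nu_i}/(3(2h')^{k-|\alpha|})$ is admissible. Now apply Lemma \ref{lem-chain} repeatedly to the coordinates that are not yet integers. Their number at least halves each time, and the errors are bounded by a geometric series because $d\geq2$.
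\end{proof}

\section{Approximation with Few Weights}\label{sec-upper}
A \emph{configuration} is a finite sum of unit point masses on $\Theta$. Write
\begin{equation}
I_m(M,n)=\int_M^{2n}t^{-\gamma_m}\,dt.
\end{equation}
All of our upper bounds follow from the next proposition.

\begin{proposition}\label{prop-round}
Let $n\geq1$ be an integer, let $1\leq M\leq n$, and let $\tau\geq0$ be a measure on $\Theta$ with $|\tau|\leq n$. There are a configuration $\xi$ and a measure $\rho\geq0$, consisting of at most $M$ atoms of mass less than $1$, such that $|\xi|+|\rho|=|\tau|$ and
\begin{equation}
\|\tau-\xi-\rho\|_m\leq CI_m(M,n)\qquad\text{for all }m\leq k.
\end{equation}
If $|\tau|=n$, and either $M=1$ or $\tau\geq M\lambda$, then we can take $\rho=0$.
\end{proposition}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm-zonoid} and \ref{thm-network}]
Let $\tau$ be a probability measure on $\Theta$, and let $\gamma=\gamma_m$. If $\gamma<1$, apply Proposition \ref{prop-round} to $n\tau$ with $M=1$. This gives equal weights and error $Cn^{-\gamma}$.

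Next let $\gamma>1$ and $q=1-1/\gamma$. Suppose that $X\geq1$ satisfies
\begin{equation}\label{eq-alternatives}
\text{(i) }X\geq n^{\gamma q^r}\qquad\text{or}\qquad\text{(ii) }\tau\geq X^{1-q^{-r}}\lambda.
\end{equation}
We show by induction on $r$ that some probability measure $\tau'\in\mathcal{M}_{n,r}$ satisfies
\begin{equation}\label{eq-induction}
\|\tau-\tau'\|_l\leq KXn^{-\gamma_l}\qquad\text{for all }m\leq l\leq k,
\end{equation}
with $K=K(d,k)$. This gives the upper bound in Theorem \ref{thm-network}(a). For $\Theta=S^2$, $k=1$ and $m=0$ we have $\gamma=5/4$ and $q=1/5$, so it also gives the upper bounds in Theorem \ref{thm-zonoid}.

Put $\delta=2^{-2-2\gamma}$, $s=\delta X^{1-1/q}$ and $M=\max\{1,sn/2\}$. Since $(1-1/q)(1-\gamma)=1$,
\begin{equation}\label{eq-one-stage}
n^{-1}I_l(M,n)\leq Cn^{-1}n^{\gamma-\gamma_l}(sn)^{1-\gamma}\leq CXn^{-\gamma_l}.
\end{equation}
If $M=1$, the last part of Proposition \ref{prop-round} applied to $n\tau$ proves \eqref{eq-induction} with equal weights. If $r=1$ and $M>1$, then (i) fails, so (ii) gives $n\tau\geq M\lambda$ and the same argument applies.

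It remains to treat $r\geq2$ and $M=sn/2>1$. Put $\tau_0=0$ in case (i), and $\tau_0=\delta X^{1-q^{-r}}\lambda$ in case (ii). Apply Proposition \ref{prop-round} to $\frac n2(\tau-\tau_0)$, and set $\tau_1=\tau_0+\frac2n\rho$. Then $\xi$ has at most $\lfloor n/2\rfloor$ points, $|\tau_1|\leq2s$, and by \eqref{eq-one-stage},
\[
\big\|\tau-\tfrac2n\xi-\tau_1\big\|_l\leq CXn^{-\gamma_l}.
\]
We may assume $\tau_1\neq0$. The measure $\tau_1/|\tau_1|$ satisfies \eqref{eq-alternatives} with parameters $\lceil n/2\rceil$, $r-1$ and $X'=2^\gamma X^{1/q}$. This is clear in case (i). In case (ii) it follows from
\[
\tau_1/|\tau_1|\geq\tfrac12X^{1/q-q^{-r}}\lambda\geq(X')^{1-q^{1-r}}\lambda,
\]
where we used $\gamma(1-q^{1-r})\leq\gamma(1-1/q)\leq-1$. By induction, $\tau_1$ is approximated by a measure of the same mass in $\mathcal{M}_{\lceil n/2\rceil,r-1}$, with error at most
\[
2s\cdot KX'\cdot2^\gamma n^{-\gamma_l}=\tfrac12KXn^{-\gamma_l}.
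\]
Adding $\frac2n\xi$ introduces at most one new weight. This proves \eqref{eq-induction} once $K\geq2C$.

Finally let $\gamma=1$. We prove the bound $Kn^{-1}\log^{(r)}n$ by the same induction, with $\tau_0=0$ and $s=1/(8\log^{(r-1)}n)$. Now $I_m(M,n)\leq\log(4/s)\leq C\log^{(r)}n$, and $M=1$ when $r=1$. The remainder contributes at most $2sKn^{-1}\log^{(r-1)}n=K/(4n)$, so the induction closes. If $\tau\geq\lambda/\Lambda$, we can instead apply Proposition \ref{prop-round} to $n\tau$ with $M=\max\{1,n/\Lambda\}$. This gives $Cn^{-1}\log(2\Lambda)$ with equal weights.
\end{proof}

When $\gamma_0>1$, the estimate \eqref{eq-induction} with $m=0$ and $X=e^{\gamma_0}$ shows that $\lceil\log_{1/q}\log n\rceil$ weights give the optimal rates for all derivatives at once.

\begin{proof}[Proof of Theorem \ref{thm-signed}]
Let $\nu=\nu_+-\nu_-$ be the Jordan decomposition, and put
\[
\tau_\pm=\nu_\pm+\lambda+(1-|\nu_\pm|)\delta_{(e_1,-1)}.
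\]
Both measures have mass $2$. The neuron $(e_1,-1)$ vanishes almost everywhere on $B^d$, so $f_\nu=f_{\tau_+}-f_{\tau_-}$. Apply the last part of Proposition \ref{prop-round} to $\frac n2\tau_\pm$ with $M=\max\{1,n/2\}$. Subtract the two configurations and multiply by $2/n$.
\end{proof}

To remove $\rho$ in Proposition \ref{prop-round}, we will write local pieces of the measure as averages of equal-weight quadrature rules. Random local rules were used for the ball in \cite{BL93,Wagner}, and the following statement is a relative of complete mixability \cite{WW}. Balls $B(\theta,h)$ are geodesic balls in $S^d$ or $S^{d-1}\times\mathbb{R}$.

\begin{lemma}\label{lem-mix}
There are constants $K_1$ and $0<h_0\leq1/20$ with the following property. Let $h\leq h_0$ and $B(\theta_0,h)\subset\Theta$. Let $\nu\geq0$ be a measure of integer mass on $\Theta\cap B(\theta_0,10h)$, with $\nu\geq K_1h^{-d}\lambda$ on $B(\theta_0,h)$. Then for every $\epsilon>0$ there is a random configuration $\xi$ in $\Theta\cap B(\theta_0,10h)$ such that $|\mathbb{E}\xi-\nu|\leq\epsilon$ and, almost surely, $\xi-\nu$ annihilates all polynomials of degree at most $k$.
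\end{lemma}

Its proof is given at the end of the section.

\begin{proof}[Proof of Proposition \ref{prop-round}]
Empirical measures converge in $\|\cdot\|_k$ by the uniform law of large numbers \cite{VC}. We may therefore assume, for the first assertion, that $\tau$ has finite support.

Suppose that $\tau$ has $N>4n$ atoms. Apply Lemma \ref{lem-step} to $\frac N{4n}\tau$ as long as more than $N/4$ atoms are fractional, which happens at most twice. The mass is at most $N/4$, so at most $N/4$ atoms have positive integer mass. After scaling back, we have halved the support at a cost of $CnN^{-\gamma_m}$. Repeating this, we reach at most $4n$ atoms at a total cost of $Cn^{1-\gamma_m}\leq CI_m(M,n)$.

Now apply Lemma \ref{lem-step} without scaling, as long as more than $M$ atoms are fractional. The successive counts $N_t$ lie in $(M,4n]$, and the intervals $[N_t,2N_t)$ are disjoint. The cost is thus
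\[
C\sum_tN_t^{1-\gamma_m}\leq C\int_M^{8n}t^{-\gamma_m}dt\leq CI_m(M,n).
\]
Let $\xi$ and $\rho$ be the integer and fractional parts of the result. If $|\tau|=n$ and $M=1$, then $|\rho|$ is an integer less than $1$, so $\rho=0$.

We are left with the case $|\tau|=n$ and $\tau\geq M\lambda$. Put $h=(K_2/M)^{1/d}$ for a large constant $K_2\geq2K_1$. We may assume $h\leq h_0$, since for bounded $M$ we have $I_m(1,n)\leq CI_m(M,n)$. Apply the first assertion to $\tau-M\lambda$. It remains to approximate $M\lambda+\rho$, which has integer mass, by a configuration of the same mass. We do so in three steps, with total error at most
\begin{equation}\label{eq-budget}
Ch^{k-m}M^{\frac12-\frac1{2d}}\leq CM^{1-\gamma_m}\leq CI_m(M,n).
\end{equation}
Choose a maximal family of disjoint open balls $B(\theta_j,h)\subset\Theta$, and partition $\Theta$ into the Voronoi cells $Q_j$ of their centers. There are at most $CM$ cells. Each $Q_j$ contains $B(\theta_j,h)$ and lies within distance $3h$ of $\theta_j$.

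\emph{Step 1: few fractional atoms in each cell.} Let $D$ be the dimension of the space of polynomials of degree at most $k$ on $\mathbb{R}^{d+1}$. Let $N_j$ be the number of fractional atoms of $\rho$ in $Q_j$, and form $\lfloor N_j/(D+1)\rfloor$ disjoint groups of $D+1$ of them. Each group carries a nonzero signed measure annihilating these polynomials. The line in this direction through the vector of masses meets $[0,1]^{D+1}$ in a segment, and both endpoints have an integer coordinate. Lemma \ref{lem-local} moves every group to one of its endpoints at a cost of $Ch^{k-m}G^{\frac12-\frac1{2d}}$, where $G$ is the total number of groups.

The excess $S=\sum_j(N_j-D)_+$ satisfies $S/(D+1)\leq G\leq S\leq M$, and this operation lowers it by at least $G$. Under repetition it decays geometrically. So within the error \eqref{eq-budget} we reach $N_j\leq D$ for all $j$. We move the atoms of mass $1$ from $\rho$ to $\xi$.

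\emph{Step 2: integer masses.} Join two cells if their closures meet. This graph is connected and has bounded degree. Take a rooted spanning tree, and give each cell the restriction of $M\lambda+\rho$ to it. Working from the leaves to the root, let each cell $Q_j$ pass to its parent a multiple of $\lambda|_{Q_j}$ of mass less than $1$, so that its own mass becomes an integer. The root then also has integer mass.

We obtain $M\lambda+\rho=\sum_j\nu_j$, where $\nu_j$ has bounded integer mass and lives on $\Theta\cap B(\theta_j,10h)$. For large $K_2$ we have $M\lambda(Q_j)\geq2$, so $\nu_j\geq\frac M2\lambda\geq K_1h^{-d}\lambda$ on $Q_j$.

\emph{Step 3: one configuration for each cell.} By Lemma \ref{lem-mix} and the uniform law of large numbers, each $\nu_j$ is arbitrarily close in $\|\cdot\|_k$ to an average of $2^T$ configurations, for a common large $T$. These lie in $B(\theta_j,10h)$ and have the same moments as $\nu_j$ up to degree $k$.

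When $2^t$ configurations remain for each cell, pair them within the cell. Apply Lemma \ref{lem-local} to the differences of all pairs, with $z_i=1/2$. This selects one member of each pair, and it changes the sum of the cell averages by at most
\[
C2^{-t}h^{k-m}(2^tM)^{\frac12-\frac1{2d}}.
\]
The sum over $t=T,\dots,1$ is bounded by \eqref{eq-budget}. At the end one configuration remains for each cell, and their sum is the required approximation.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-mix}]
For $k=0$, take $|\nu|$ independent points with law $\nu/|\nu|$. Let $k\geq1$. The sphere and the infinite cylinder are homogeneous under affine isometries, so we may fix $\theta_0$. We use the coordinates $\theta=\exp_{\theta_0}(hu)$ with $|u|<10$.

Consider the analytic functions $u\mapsto p(\exp_{\theta_0}u)$, where $p$ is a polynomial of degree at most $k$ vanishing at $\theta_0$. Choose a basis $p_1,\dots,p_D$ of this space adapted to the order of vanishing at $0$. Then the lowest-order Taylor terms, of degrees $m_j\geq1$, are linearly independent (compare \cite{dBR}). The map
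\[
P_h(u)=\big(h^{-m_j}p_j(hu)\big)_{j=1}^D
\]
extends smoothly to $h=0$, and no nontrivial combination of the components of $P_0$ is constant on an open set. We need $|\xi|=|\nu|$ and $\int P_h\,d\xi=\int P_h\,d\nu$.

\emph{Step 1: moments up to a bounded error.} We claim that each measure $\nu'\geq0$ of integer mass is the mean of a random configuration $\zeta$ with $|\zeta|=|\nu'|$ and $|\int P_h\,d(\zeta-\nu')|\leq R$. Here $R$ does not depend on $\nu'$ or on $h\leq1/20$.

We may assume $\nu'\neq0$. Partition the domain, up to a $\nu'$-null set, into finitely many sets $U_i$ with $z_i=\nu'(U_i)>0$, on each of which $P_h$ oscillates by at most $1/|\nu'|$. Let $\bar P_i$ be the $\nu'$-average of $P_h$ on $U_i$. Consider the polytope of vectors $z'$ with
\[
\lfloor z_i\rfloor\leq z_i'\leq\lceil z_i\rceil,\qquad\sum_i(z_i'-z_i)(1,\bar P_i)=0.
\]
The vector $z$ is an average of its vertices, and each vertex has at most $D+1$ non-integer coordinates. Each vertex is in turn an average of integer vectors with the same sum, obtained by rounding these coordinates. Hence there is a random integer vector $Z\geq 0$ with mean $z$ and sum $|\nu'|$, such that $|\sum_i(Z_i-z_i)\bar P_i|\leq(D+1)\sup|P_h|$. Placing $Z_i$ points with law $\nu'|_{U_i}/z_i$ in each $U_i$ proves the claim.

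\emph{Step 2: correcting the moments.} We claim that there are constants $K_0,C_0$ and a vector $v_0$ with the following property. For small $h$ and $|v|\leq R$, there is a random configuration $\xi_v$ of $K_0$ points in the unit ball, depending measurably on $v$, with
\begin{equation}\label{eq-corrector}
\int P_h\,d\xi_v=v_0+v,\qquad\mathbb{E}\xi_v\leq C_0\,du.
\end{equation}
We use the implicit function theorem, in the spirit of \cite{SZ}. Choose points $u_1,\dots,u_s$ in the open unit ball at which the first partial derivatives of $P_0$ together span $\mathbb{R}^D$. List them twice to form $\mathbf{u}^0\in(\mathbb{R}^d)^{2s}$, and put $\Psi_h(\mathbf{u})=\sum_{i=1}^{2s}P_h(u_i)$. The differential of $\Psi_0$ at $\mathbf{u}^0$ is onto, even when any one point is held fixed. Its kernel $W$ therefore projects onto each factor $\mathbb{R}^d$.

For small $h$, $v$ and $t\in W$, the implicit function theorem gives a smooth map $\mathbf{Y}=\mathbf{u}^0+t+w(h,v,t)$ with $\Psi_h(\mathbf{Y})=\Psi_0(\mathbf{u}^0)+v$. Both $w$ and $\partial_tw$ vanish at the origin. For each $i$, complete $t\mapsto t_i$ to a linear isomorphism $t\mapsto(t_i,L_it)$. On a small fixed ball in $W$, and for small $h$ and $v$, the map $t\mapsto(Y_i,L_it)$ is $C^1$-close to this isomorphism. It is thus injective, with Jacobian bounded below. If $t$ is uniform in that ball, then every $Y_i$ has a density bounded uniformly in $h$ and $v$. To obtain \eqref{eq-corrector} for $|v|\leq R$, take $J$ copies of the configuration for $v/J$, with $J$ a large constant.

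\emph{Step 3: correcting the mean.} Choose $K_1$ so that $\nu\geq C_0\,du$ on the unit ball. Let $\mathcal{G}$ be the set of measures $0\leq g\leq C_0\,du$ on the unit ball with $|g|=K_0$ and $\int P_h\,dg=v_0$. It contains $g_0=\mathbb{E}\xi_0$.

Given $g_t\in\mathcal{G}$, apply Step 1 to $\nu-g_t$, and put $v=\int P_h\,d(\nu-g_t-\zeta)$. Then $|v|\leq R$ and $\mathbb{E}v=0$. Draw $\xi_v$ conditionally on $\zeta$. The configuration $\zeta+\xi_v$ has the same mass and moments as $\nu$. Its mean is $\nu-g_t+g_{t+1}$, where $g_{t+1}=\mathbb{E}\xi_v$ again belongs to $\mathcal{G}$. Choosing $t$ uniformly from $\{0,\dots,T-1\}$ gives a random configuration with mean $\nu+(g_T-g_0)/T$. It suffices to take $T\geq2K_0/\epsilon$.
\end{proof}

\section{Lower Bounds}\label{sec-lower}
For a finite sum $\tau'=\sum_ia_i\delta_{\theta_i}$ with $a_i>0$, let
\begin{equation}
L(w)=\sum_{a_i\leq w}a_i.
\end{equation}
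The two propositions below say that an accurate approximation must put a definite amount of mass on small weights. On $S^2$ we now write $B(y,\rho)$ for the set of points within geodesic distance $\rho$ of $y$ or $-y$.

\begin{proposition}\label{prop-sphere}
There is an absolute $c_0\in(0,1)$ with the following property. Let $0<\rho\leq1/2$, $0<\eta\leq1$ and $\mu>0$. Suppose that on $B(y_0,2\rho)\subset S^2$ the measure $\tau$ has a density between $\frac12\mu\rho^{-2}$ and $2\mu\rho^{-2}$ with respect to $\lambda$. If
\begin{equation}
d_H(Z_\tau,Z_{\tau'})\leq c_0\rho^{5/2}\mu\eta^{5/4},
\end{equation}
then $L(\mu\eta)\geq c_0\mu$.
\end{proposition}

\begin{proposition}\label{prop-ball}
Let $0\leq m\leq k$. There is $c_0=c_0(d,k)\in(0,1)$, and for each $0<\eta\leq1$ a probability measure $\nu_\eta$ on $S^{d-1}\times[-\frac14,-\frac18]$, with the following property. Let $\tilde\nu\geq0$ be a measure on $S^{d-1}\times[-1,1]$ with $|\tilde\nu|\leq c_0$, and let the atoms of $\tau'$ lie in $S^{d-1}\times\mathbb{R}$. If
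\begin{equation}
\|f_{\nu_\eta+\tilde\nu}-f_{\tau'}\|_{W^m(L_\infty(B^d))}\leq c_0\eta^{\gamma_m},
\end{equation}
then $L(\eta)\geq c_0$.
\end{proposition}

If $\tau'$ has at most $n$ terms, then $L(w)\leq nw$. Taking $\eta=c_0/(2n)$ in either proposition therefore gives a lower bound of order $n^{-\gamma}$ for every $r$, with $\gamma=5/4$ or $\gamma=\gamma_m$. We call this the \emph{basic bound}. To do better, we use $r+1$ scales.

\begin{lemma}\label{lem-count}
Fix $\gamma>1$, $A\geq1$ and $c_0\in(0,1)$. Put $q=1-1/\gamma$ and $X_0=(2A/c_0)^{\gamma-1}$. For $X_0\leq X\leq n^{\gamma q^r}$, define
\begin{equation}
\mu_j=A^jX^{1-q^{-j}},\qquad\eta_j=\frac{c_0}{2An}X^{q^{-j}/\gamma},\qquad j=0,\dots,r.
\end{equation}
Then $\mu_0=1$, $\sum_{i>j}\mu_i\leq c_0\mu_j$, $\eta_j\leq1$, and
\begin{equation}\label{eq-balance}
A^{-j}\mu_j\eta_j^\gamma=\Big(\frac{c_0}{2A}\Big)^\gamma Xn^{-\gamma}.
\end{equation}
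Moreover, every $\tau'\in\mathcal{M}_{n,r}$ has $L(\mu_j\eta_j)<c_0\mu_j$ for some $j$.
\end{lemma}
\begin{proof}
We have $\mu_{j+1}/\mu_j\leq AX^{-1/(\gamma-1)}\leq c_0/2$, and the other numerical claims are immediate. Since $1-1/\gamma=q$, we also have
\[
\mu_{j+1}\eta_{j+1}=\frac{c_0\mu_j}{2n}.
\]
If $L(\mu_j\eta_j)\geq c_0\mu_j$, then some weight lies in $[c_0\mu_j/n,\mu_j\eta_j]$. By the last identity these $r+1$ intervals are disjoint, so $r$ values cannot meet all of them.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm-zonoid}]
Use Lemma \ref{lem-count} with $\gamma=5/4$, $A=2^{5/2}$ and
\[
X=\min\big\{n^{\frac54\cdot5^{-r}},(\Lambda/C_1)^{1/(5^r-1)}\big\},
\]
where the absolute constant $C_1\geq1$ is fixed below. We must find $\tau\geq\lambda/\Lambda$ with error at least $cXn^{-5/4}$. If $X<X_0$, the basic bound for $\tau=\lambda$ suffices.

Otherwise, take points $y_j$ at angles $2^{-j}$ along a great circle, and put $\rho_j=2^{-j}/20$. The sets $B(y_j,2\rho_j)$ are disjoint. Let $\tau$ have density $\mu_j\rho_j^{-2}$ on $B(y_j,2\rho_j)$ for $0\leq j\leq r$, and density $1$ elsewhere. Since $\sum_j\mu_j\leq2$, its mass is at most an absolute constant $C_1$. Its density is at least $\mu_r\geq X^{1-5^r}\geq C_1/\Lambda$, so $\tau/|\tau|\geq\lambda/\Lambda$.

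Given $\tau'\in\mathcal{M}_{n,r}$, take $j$ from Lemma \ref{lem-count}. Proposition \ref{prop-sphere} and \eqref{eq-balance} give
\[
d_H(Z_\tau,Z_{\tau'})>c_0\rho_j^{5/2}\mu_j\eta_j^{5/4}\geq cXn^{-5/4}.
\]
The class $\mathcal{M}_{n,r}$ is invariant under scaling, so we may divide by $|\tau|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-example}]
Put $s(y)=(y_1^2+y_2^2)^{1/2}$. The density $e^{-1/s}$ is smooth on $S^2$, and hence so is the support function. Its second derivative at $x$ in a unit direction $e\perp x$ is a positive multiple of $\int_{S^2\cap x^\perp}(e\cdot y)^2e^{-1/s(y)}\,dy>0$. This proves the assertion about the boundary.

For $0<t\leq1/2$, choose $y_0$ with $s(y_0)=t$ and put $\rho=t^2/4$. Since $s$ is even and $1$-Lipschitz, $|1/s-1/t|\leq2/3$ on $B(y_0,2\rho)$. So the measure $\kappa e^{-1/s}\lambda$ satisfies the hypothesis of Proposition \ref{prop-sphere} with $\mu=\kappa\rho^2e^{-1/t}$. Normalization only affects the constant in the theorem, so we choose $\kappa$ to make $\mu=1$ at $t=1/2$. Then every $\mu\in(0,1]$ occurs, with $1/t\leq\log(\kappa/\mu)$. Consequently,
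\[
\rho^{5/2}=t^5/32\geq c\,(1+\log(1/\mu))^{-5}.
\]
Use Lemma \ref{lem-count} with $\gamma=5/4$, $A=5^5$ and $X=n^{\frac54\cdot5^{-r}}$. The case $X<X_0$ is again covered by the basic bound. Otherwise $1+\log(1/\mu_j)\leq5^j(1+\log X)$, so the radius belonging to $\mu_j$ satisfies $\rho_j^{5/2}\geq cA^{-j}(1+\log X)^{-5}$. As in the previous proof,
\[
e_{n,r}(\tau_*)\geq cXn^{-5/4}(1+\log X)^{-5}.
\]
This is the stated bound. If the left side is at most $Kn^{-5/4}$, then $X$ is bounded in terms of $K$, and so is $5^{-r}\log n$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm-network}]
Parts (b) and (c) are the basic bound. For (a), use Lemma \ref{lem-count} with $A=8^k$ and $X=n^{\gamma q^r}$. We may assume $X\geq X_0$. Let $\nu^j$ be the image of $\nu_{\eta_j}$ under $(\omega,b)\mapsto(\omega,8^{-j}b)$, and put $\tau=\sum_{j=0}^r\mu_j\nu^j$. Then $1\leq|\tau|\leq2$.

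Let $\tau'\in\mathcal{M}_{n,r}$ have error $\epsilon$, and take $j$ from Lemma \ref{lem-count}. The function
\[
x\mapsto8^{jk}\mu_j^{-1}(f_\tau-f_{\tau'})(8^{-j}x)
\]
has norm at most $A^j\epsilon/\mu_j$ in $W^m(L_\infty(B^d))$. It arises from $\tau-\tau'$ by multiplying all biases by $8^j$ and dividing all weights by $\mu_j$. After this change, the terms with $i<j$ have $b\leq-1$, so they vanish almost everywhere on $B^d$. The term $i=j$ becomes $\nu_{\eta_j}$, and the terms with $i>j$ have total mass at most $c_0$.

Since $L(\mu_j\eta_j)<c_0\mu_j$, Proposition \ref{prop-ball} gives $A^j\epsilon/\mu_j>c_0\eta_j^\gamma$. By \eqref{eq-balance}, $\epsilon\geq cXn^{-\gamma}$. Dividing by $|\tau|$ finishes the proof.
\end{proof}

We turn to the two propositions. In both, we test the error against a function that is large on much of the target measure and small at the heavy atoms of $\tau'$.

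\begin{proof}[Proof of Proposition \ref{prop-sphere}]
Put $\epsilon=d_H(Z_\tau,Z_{\tau'})$. As in \cite{BLM}, we invert the cosine transform with spherical harmonics. By the Funk--Hecke formula, its multiplier in even degree $l$ is $-P_l(0)/((l-1)(l+2))$, where $P_l$ is the Legendre polynomial. This has absolute value comparable to $(1+l)^{-5/2}$. Every smooth even $\phi$ can therefore be written as $\phi(y)=\int|x\cdot y|u(x)\,d\lambda(x)$, with $\|u\|_{L_2}\leq C\|\phi\|_{H^{5/2}}$.

For a symmetric set $U$ and $0<h\leq1$, let $\phi$ be the convolution of $\mathbf{1}_U$ with a standard nonnegative zonal mollifier supported at distances less than $h$. Then $0\leq\phi\leq1$, $\int\phi\,d\lambda=\lambda(U)$ and $\|\phi\|_{H^4}\leq Ch^{-4}$. Interpolation gives $\|\phi\|_{H^{5/2}}\leq Ch^{-5/2}$, and so
\begin{equation}\label{eq-test}
\Big|\int\phi\,d(\tau-\tau')\Big|\leq C\epsilon h^{-5/2}.
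\end{equation}

First take $U=B(y_0,3\rho/2)$ and $h=\rho/2$. Since $\epsilon\leq\rho^{5/2}\mu$, we get $\tau'(B(y_0,\rho))\leq C\mu$. Hence at most $C/\eta$ atoms in $B(y_0,\rho)$ have weight greater than $\mu\eta$.

Next take $h=c_1\rho\eta^{1/2}$, and let $U$ be $B(y_0,\rho/2)$ with the sets $B(y,h)$ around these atoms removed. For a small absolute $c_1\leq1/2$, at least half of the measure of $B(y_0,\rho/2)$ remains. Now $\phi$ vanishes at these atoms and outside $B(y_0,\rho)$. Thus \eqref{eq-test} gives
\[
c\mu\leq\int\phi\,d\tau\leq L(\mu\eta)+C\epsilon\rho^{-5/2}\eta^{-5/4}\leq L(\mu\eta)+Cc_0\mu.
\]
The constants $c,C$ do not depend on $c_0$, so the claim follows when $c_0$ is small.
\end{proof}

On $B^d$ the test functions must come from functions supported in the ball. We use localized oscillating ridge functions. Related constructions give the lower bounds for unrestricted numbers of weight values in \cite{SX,Wang}.

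\begin{proof}[Proof of Proposition \ref{prop-ball}]
Put $\nu=\nu_\eta+\tilde\nu-\tau'$, where $\nu_\eta$ is chosen below, and let $\epsilon\leq1$ be the norm of $f_\nu$. Then $f_{\tau'}\leq2^{k+1}+1$ almost everywhere on $B^d$. Each neuron with $|b|\leq1/2$ has integral at least $c$ over $B^d$. By positivity,
\begin{equation}\label{eq-mass}
\tau'(\{|b|\leq1/2\})\leq C_1.
\end{equation}

\emph{Step 1: the test functions.} Let $J=d+1$, and fix $\psi\in C_c^\infty(-1,1)$ with $\psi^{(J)}(0)=1$. Fix a smooth radial $\chi$ supported in $\{|x|<1/8\}$, with integral $1$ over hyperplanes through $0$. For $a=(\omega_a,b_a)\in S^{d-1}\times[-\frac14,-\frac18]$, $0<h\leq1/8$ and $0\leq j\leq k+1$, put
\[
\chi_a(x)=\chi\big(x-(\omega_a\cdot x)\omega_a\big),\qquad v_{a,j}(x)=\psi^{(J+j)}\Big(\frac{\omega_a\cdot x+b_a}h\Big)\chi_a(x).
\]
The $v_{a,j}$ are supported in $\{|x|<1/2\}$. For $\theta=(\omega,b)$, let $H_\theta=\{x:\omega\cdot x+b=0\}$ and $\delta(\theta,a)=\min\{|\theta-a|,|\theta+a|\}$. We claim that
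\begin{equation}\label{eq-decay}
\Big|\int_{H_\theta}v_{a,j}w\Big|\leq C\|w\|_{C^J(B^d)}\big(1+\delta(\theta,a)/h\big)^{-J}.
\end{equation}
Replacing $\theta$ by $-\theta$ if necessary, assume $\omega\cdot\omega_a\geq0$, and put $s=|\omega-\omega_a|$. The integral vanishes unless $|b-b_a|\leq h+s$, in which case $\delta(\theta,a)\leq h+2s$. For $s\leq h$ the trivial bound suffices. For $s>h$, there is a vector $e$ parallel to $H_\theta$ with $e\cdot\omega_a=1$ and $|e|\leq\sqrt2/s$. Integrating by parts $J$ times along $e$ gains a factor $C(h/s)^J$. This proves \eqref{eq-decay}.

Define $\phi_a(\theta)=(\omega\cdot\omega_a)^{k+1}\int_{H_\theta}v_{a,0}$. Then $\phi_a(a)=1$, $\phi_a$ vanishes for $|b|>1/2$, and $|\phi_a(\theta)|\leq C(1+\delta(\theta,a)/h)^{-J}$. Let $\partial_a=\omega_a\cdot\nabla$. The distribution $\partial_a^{k+1}\sigma_k(\omega\cdot x+b)$ is $k!(\omega\cdot\omega_a)^{k+1}$ times surface measure on $H_\theta$. With $j=k+1-m$, integration by parts therefore gives
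\begin{equation}\label{eq-duality}
\int\phi_a\,d\nu=\frac{(-h)^{-j}}{k!}\int_{B^d}v_{a,j}\,\partial_a^mf_\nu\,dx.
\end{equation}

\emph{Step 2: an upper bound.} Let $R\geq2$ be a large constant, and put $h=c_1\eta^{1/d}$, with $c_1\leq1/(4R)$ to be chosen after $R$. Let $\mathcal{A}$ be a maximal $Rh$-separated subset of $S^{d-1}\times[-\frac14,-\frac18]$, and let $\nu_\eta$ be the uniform probability measure on $\mathcal{A}$. The set $\mathcal{A}$ is also $Rh$-separated for $\delta$, and $|\mathcal{A}|\asymp(Rh)^{-d}$. For each $\theta$, at most one $a\in\mathcal{A}$ has $\delta(\theta,a)<Rh/2$. Counting the other points in dyadic shells gives
\begin{equation}\label{eq-tails}
\sum_{a:\ \delta(\theta,a)\geq Rh/2}\big(1+\delta(\theta,a)/h\big)^{-J}\leq CR^{-J},
\end{equation}
with $C$ independent of $R$.

Slice the support of $v_{a',j}$ by hyperplanes parallel to $H_{a'}$, and use \eqref{eq-decay} with $w=\chi_{a'}$. This gives $|\langle v_{a,j},v_{a',j}\rangle|\leq Ch(1+\delta(a,a')/h)^{-J}$. By \eqref{eq-tails}, all coefficients $|t_a|\leq1$ satisfy
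\[
\Big\|\sum_{a\in\mathcal{A}}t_av_{a,j}\Big\|_{L_2}^2\leq Ch|\mathcal{A}|\leq Ch^{1-d}.
\]
Let $\Phi=\sum_{a\in G}\phi_a$ for any $G\subset\mathcal{A}$. Expanding $\partial_a^m$ in \eqref{eq-duality} into coordinate derivatives and applying the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq-upper-test}
\Big|\int\Phi\,d\nu\Big|\leq C\epsilon h^{-(k+1-m)+\frac{1-d}2}=C\epsilon h^{-d\gamma_m}\leq Cc_1^{-d\gamma_m}c_0.
\end{equation}

\emph{Step 3: a lower bound.} Call an atom of $\tau'$ heavy if it has $|b|\leq1/2$ and weight greater than $\eta$. By \eqref{eq-mass}, there are at most $C_1/\eta$ heavy atoms. Let $G$ consist of the points of $\mathcal{A}$ at $\delta$-distance at least $Rh/2$ from all of them. Each heavy atom excludes at most one point, so $|G|\geq|\mathcal{A}|/2$ if $c_1$ is small in terms of $R$.

By \eqref{eq-tails}, we have $|\Phi|\leq C$ everywhere, $|\Phi-\mathbf{1}_G|\leq CR^{-J}$ on $\mathcal{A}$, and $|\Phi|\leq CR^{-J}$ at the heavy atoms. Also $\Phi=0$ for $|b|>1/2$. Hence
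\[
\int\Phi\,d\nu\geq\tfrac12-C(1+C_1)R^{-J}-Cc_0-CL(\eta).
\]
Fix $R$ so that the second term is at most $1/4$, and then fix $c_1$. Comparison with \eqref{eq-upper-test} gives $CL(\eta)\geq\frac14-C'c_0$, with constants independent of $c_0$. For small $c_0$ this yields $L(\eta)\geq c_0$.
\end{proof}

\end{document}
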